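# The Gain Cost of Frequency Agility in Peak-Limited Multi-Carrier Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-carrier agile radar sends $K$ out of $M$ carriers in each pulse. Its envelope fluctuates unless special measures are taken, and the CAESAR scheme keeps it constant by giving up a factor $K$ of transmit gain. We determine how much gain every peak-limited array must give up. For $K\ge M^{2/3}$ and $1\ll\lambda\le\ln(M/K)$, the number of carrier sets that can be radiated with gain loss at most $\lambda$ is $\exp((1+o(1))\lambda K)$. Thus the least possible loss, as a power ratio, equals the entropy of the carrier selection in nats per transmitted carrier. The converse covers all phase codes, antenna allocations and selection rules. If a relative distortion $\varepsilon$ is tolerated, a fraction $R$ of full agility costs $R\ln\frac1{K/M+\varepsilon}$ in a corresponding range of parameters. When $M$ is any fixed power of $K$, the law holds up to a constant factor.

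## I. Introduction

Frequency agile radar (FAR) changes its carrier unpredictably from pulse to pulse [2]. Huang *et al.* [1] extended FAR to phased arrays that send $K$ of the $M$ available carriers at once, which provides more measurements under jamming. The choice of carriers can also convey data [3], [4]. In both uses, the number of carrier sets available to the transmitter is a basic resource.

The obstacle is the power amplifier. The wideband multi-carrier agile radar (WMAR) of [1] has full array gain, but its peak power is $K$ times its average power. The multi-carrier agile phased array radar (CAESAR), also from [1], has a constant envelope at each element, but loses a factor $K$ of transmit gain. This raises the question of whether agility, gain and limited peak power can be had together.

Any two of them can. A block of consecutive carriers has phase codes with a nearly flat envelope [5], [6], but offers almost no choice of carriers. For an arbitrary set, the discrepancy theorems of Spencer and Gluskin [7], [8] give a loss of $O(\ln(2M/K))$. These constructions leave open whether a carefully chosen codebook of carrier sets, each with its own phase code, could combine high agility with low loss.

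Here we determine the tradeoff. For $K\ge M^{2/3}$ and $1\ll\lambda\le\ln(M/K)$, we prove that
$$
\ln\#\Big\{\Lambda\subset\{1,\dots,M\}:\ |\Lambda|=K,\ \min_{|x_c|=1}\max_t\Big|\sum_{c\in\Lambda}x_ce^{j2\pi ct}\Big|^2\le\lambda K\Big\}=(1+o(1))\lambda K .
$$
The right side does not involve $M$. At a given loss, widening the band beyond about $Ke^\lambda$ carriers adds no entropy to first order. For the uniform selection used in [1], the optimal loss is $(1+o(1))\ln(M/K)$. We also treat waveforms with distortion, such as clipped ones.

The main work is the converse. We draw a set from an arbitrary codebook and reveal it one carrier at a time. From the prediction errors we build a weight on the pulse interval under which the waveform is large. A codebook of high entropy produces many prediction errors, and hence a high peak.

Section II sets up the model, and Section III constructs waveforms. Section IV compares them with earlier work. Section V proves the converse and states the main result, Theorem 7. Section VI concludes.

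We write $j=\sqrt{-1}$ and $e(t)=e^{j2\pi t}$. For functions on $[0,1)$, $\|\cdot\|_p$ is the $L^p$ norm and $\hat f(d)=\int_0^1f(t)e(-dt)\,dt$. Probability and expectation are $\mathbb P$ and ${\rm E}$, and $1_{\mathcal G}$ is the indicator of an event $\mathcal G$. Entropies are in nats.

## II. Peak-Limited Multi-Carrier Transmission

### A. Preliminaries of WMAR and CAESAR

The array has $L$ elements. The carriers have spacing $\Delta f$ and are indexed by $\mathcal M=\{1,\dots,M\}$. We take the pulse duration to be $1/\Delta f$, the shortest over which the carriers are orthogonal, and rescale it to $[0,1)$. Each pulse uses a set $\Lambda\subset\mathcal M$ of size $K$.

In WMAR every element sends every selected carrier with amplitude $1/\sqrt K$. Each carrier then has amplitude $L/\sqrt K$ in the look direction. In CAESAR each carrier is sent by $L/K$ elements with unit amplitude, and has amplitude $L/K$ in the look direction.

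We say that a scheme has *loss* $\lambda$ if this amplitude is $L/\sqrt{\lambda K}$. Thus CAESAR has loss $K$. The second factor $K$ in its signal-to-noise ratio [1] comes from its narrowband receivers and is not considered here.

### B. Transmit Signal Model

After the steering delays are removed, let element $l$ send an arbitrary signal $\sigma_l(t)$ with $|\sigma_l(t)|\le1$. Write the field in the look direction as
$$\sum_l\sigma_l(t)=\frac L{\sqrt{\lambda K}}f(t).$$
We require $f$ to approximate a multi-carrier pulse
$$f_x(t)=\sum_{c\in\Lambda}x_ce(ct),\qquad|x_c|=1,$$
where the *phase code* $x$ may depend on $\Lambda$ in any way.

Fix a distortion level $\varepsilon\in[0,1)$. We call $\Lambda$ *$\lambda$-feasible* if there are $x$ and $f$ with
$$\|f\|_\infty^2\le\lambda K,\qquad\|f-f_x\|_2^2\le\varepsilon K.\tag{1}$$
For $\varepsilon=0$, the least such $\lambda$ is the least peak-to-average power ratio of a phase code on $\Lambda$.

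The peak condition in (1) is necessary because $|\sum_l\sigma_l|\le L$. It is sufficient because every element can send $f/\sqrt{\lambda K}$. For even $L$ it also suffices under an exact constant-modulus constraint. Write $f/\sqrt{\lambda K}=e^{j\phi}\cos\vartheta$ and send each of $e^{j(\phi\pm\vartheta)}$ from half of the elements, as in outphasing [14]. These element signals are wideband, and their difference radiates away from the look direction.

Let $\mathcal C(\lambda)$ be the family of $\lambda$-feasible sets. The largest entropy of a selection rule with loss $\lambda$ is $\ln|\mathcal C(\lambda)|$. We define the *agility rate*
$$R(\lambda)=\ln|\mathcal C(\lambda)|\Big/\ln\binom MK,$$
and the parameters
$$h=\ln\frac MK,\qquad\ell=\ln\frac1{K/M+\varepsilon},\qquad\ell_*=\min\Big\{\ell,\frac12\ln K\Big\}.$$
Note that $\ell_*\le\ell\le h$ and $Kh\le\ln\binom MK\le K(h+1)$. We assume that, for some fixed $a\ge1$,
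$$h\le a\ell_*.\tag{2}$$
For $\varepsilon=0$, this says only that $M$ is at most a fixed power of $K$. All $o(1)$ terms refer to $\lambda\to\infty$ and are uniform in $K$, $M$ and $\varepsilon$.

## III. Waveform Design Method

### A. Phase Coding of a Given Set

We need the Spencer–Gluskin bound with leading constant one.

**Lemma 1.** *For every $\delta>0$ there is $C_\delta$ such that every $k$-element subset of $\mathcal M$ has a phase code $x$ and a waveform $f$ with $\|f-f_x\|_2^2\le\varepsilon k$ and*
$$\|f\|_\infty^2\le k\Big[(1+\delta)\min\Big\{\ln\frac Mk,\ln\frac1\varepsilon\Big\}+C_\delta\Big].$$

*Proof.* See Appendix A.

### B. Carrier Codebook

To reduce the loss further, we let only some of the carriers hop.

**Corollary 2.** *If (2) holds and $\lambda\le\ell$, then $R(\lambda)\ge(1-o(1))\lambda/\ell$.*

*Proof.* Fix a small $\delta>0$ and put $k=\lfloor(1-3\delta)K\lambda/\ell\rfloor$. By (2), $k\to\infty$, and $K/k\le\ell$ for large $\lambda$. Use the fixed block $\{1,\dots,K-k\}$ together with any $k$ carriers from $\{K+1,\dots,M\}$.

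For the $k$ hopping carriers, the minimum in Lemma 1 is at most $\ell+\ln(2\ell)$. They therefore have a waveform with squared peak at most $(1-\delta)\lambda K$. Lemma 1, applied to a band of $K-k$ carriers, gives the fixed block an undistorted waveform with peak $O(\sqrt K)$. The sum satisfies (1) for large $\lambda$. The number of sets obtained is $\binom{M-K}k\ge e^{k(h-1)}$, and $\delta$ is arbitrary. ∎

For $\varepsilon=0$, Lemma 1 also gives a second codebook with the same asymptotic rate. It lets all $K$ carriers hop within a band of $Ke^{(1-o(1))\lambda}$ carriers.

## IV. Comparison to Related Schemes

### A. Comparison with WMAR and CAESAR

Table I compares the schemes under the same peak constraint, with $\varepsilon=0$.

**Table I. Agility rate and transmit loss**

| Scheme | Agility rate | Loss | Element signal |
|---|---|---|---|
| WMAR with power back-off [1] | $1$ | $K$ | wideband |
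| CAESAR [1] | $1$ | $K$ | single tone |
| Fixed block with flat phase code [6] | $0$ | $\approx1$ | wideband |
| Lemma 1 | $1$ | $\approx\ln(M/K)$ | wideband |
| Corollary 2 | $R$ | $\approx R\ln(M/K)$ | wideband |

A phase code multiplies each row of the sensing matrix in [1] by a known unimodular number. With uniform selection, the recovery analysis of [1] therefore applies unchanged to the waveforms of Lemma 1. For $K\gg\ln M$, most of CAESAR's transmit loss is thus due to its single-tone elements.

### B. Comparison with Earlier Bounds

Şahin *et al.* [9] describe a tradeoff between peak power and index-modulation rate for a particular chirp construction. For data carried by symbols on a full set of carriers, Sharif and Hassibi [10] obtain codes with bounded peak power. Polyanskiy and Wu [11] show that codes very close to capacity need logarithmically growing peak power. Boche and Farrell [12] study fixed carrier sets whose peaks must be compensated for all data. None of these works counts the sets that admit one good phase code.

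For Walsh functions in place of tones, the fully agile case corresponds to the covering radius of a random linear code. That quantity is governed by results of Cohen and Blinovskii; see [13]. To our knowledge, the converse below, which covers arbitrary codebooks, is new.

The proofs use several established ideas. Lemma 1 uses partial coloring with a smooth potential, as in [15], [16]. Lemma 3 is a container argument in the spirit of [17]. The weight in Section V-D plays the role of a Riesz product, and we analyze it with the complex products of Salem and Zygmund [18], which McLeish applied to martingales [19].

## V. Performance Analysis of Peak-Limited Agility

### A. Preliminaries

We use two standard inequalities for a complex martingale $(S_n)$. Doob's inequality states that ${\rm E}\max_{k\le n}|S_k|^2\le4{\rm E}|S_n|^2$. Azuma's inequality states that if $|S_k-S_{k-1}|\le y_k$, where $y_k$ is determined before step $k$, then
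$$\mathbb P\Big(\max_k|S_k-S_0|\ge w,\ \sum_ky_k^2\le v\Big)\le4e^{-w^2/(4v)}.\tag{3}$$

Fix $\alpha\in(0,1/10)$. The letter $C$ denotes constants that depend only on $\alpha$ and $a$. Until Theorem 7, we assume (2), that $\lambda\le\ell_*$, and that $\lambda$ is sufficiently large. In particular, $K\ge e^{2\lambda}$ and $M\le K^{1+a/2}$.

### B. Grading the Carriers

We first confine the carriers that take part in many repeated differences to a set that is cheap to describe. Write $\pm\Lambda=\Lambda\cup(-\Lambda)$.

**Lemma 3.** *Let $1\le D\le\frac{1-\alpha}2\ln K$. To every $K$-element set $\Lambda\subset\mathcal M$ one can assign a set $T\subset\mathbb Z$ with $|T|\le72De^DK$ such that*
$$|(\Lambda\setminus T)\cap(\pm\Lambda+d)|<Ke^{-D}\tag{4}$$
*for all but at most $2K^{1/2-\alpha/4}$ integers $d$. At most $\exp(K^{1-\alpha/5})$ different sets $T$ are used.*

*Proof.* See Appendix B.

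Define the levels
$$D_i=(1-\alpha)\ell_*(1+\alpha)^{i-m},\qquad i=0,\dots,m,$$
where $m$ is the least integer for which $D_0\le\alpha\lambda$. Then $D_0\ge\alpha\lambda/2$ and $m\le C\ln\ln K$.

Lemma 3 assigns sets $T_0,\dots,T_m$ to each feasible $\Lambda$. Let $\mathcal C$ be a largest subfamily of $\mathcal C(\lambda)$ on which these sets are the same. Then
$$\ln|\mathcal C(\lambda)|\le\ln|\mathcal C|+o(K).\tag{5}$$

The *grade* $D(c)$ of a carrier $c\in\mathcal M$ is the largest $D_i$ with $c\notin T_i$, or zero if there is none. Put
$$B(c)=\varrho D(c)+2\alpha\lambda,\qquad\varrho=(1+2\alpha)h/\ell_*.$$
These numbers serve as description lengths, because
$$\sum_{c\in\mathcal M}e^{-B(c)}\le2K.\tag{6}$$
Indeed, carriers of grade zero lie in $T_0$ and contribute $o(K)$. For $i<m$, carriers of grade $D_i$ lie in $T_{i+1}$ and contribute at most $CKD_ie^{-\alpha D_i}$, which sums to $o(K)$. Carriers of grade $D_m$ have $B(c)\ge h$ and contribute at most $K$.

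### C. Revealing the Carriers

Choose an integer $Q$ with $\cos(\pi/Q)\ge1-\alpha$. For each member of $\mathcal C$, fix $x$ and $f$ satisfying (1). Draw $\Lambda$ uniformly from $\mathcal C$, and visit the carriers of $\mathcal M$ in a fixed order of nondecreasing grade.

At carrier $c$, reveal $I_c=1_{\{c\in\Lambda\}}$ and a $Q$-th root of unity $u_c$. Let $p_c$ be the conditional probability of $I_c=1$ given the past.

- If $I_c=1$, then $u_c$ is a root nearest to $x_c$, with ties broken by a fixed rule.
- If $I_c=0$, then $u_c$ is drawn afresh from the law it would have given the past and $I_c=1$. If $p_c=0$, we take $u_c=1$.

Given the past, $I_c$ and $u_c$ are independent. The fresh draws carry no further information about $\Lambda$. Define
$$z_c=(I_c-p_c)u_c,\qquad q_c=|z_c|^2.$$
Their conditional means are $0$ and $p_c(1-p_c)$, respectively.

Next, let $G$ be a standard real Gaussian. Fix a nonnegative trigonometric polynomial $F$, depending only on $\alpha$, such that
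$${\rm E}F(G)=1,\qquad\kappa:={\rm E}[GF(G)]>0,\qquad\ln\|F\|_\infty\le(1+\alpha)\kappa^2/2.\tag{7}$$
To obtain one, note that $1_{\{y\ge y_0\}}/\mathbb P(G\ge y_0)$ satisfies (7), with strict inequality, for large $y_0$. Periodize its restriction to a long interval, take a Fejér mean of high order, and renormalize. Dominated convergence gives (7).

Write $F(y)=\sum_\omega\theta_\omega e^{j\omega y+\omega^2/2}$, a finite sum over real $\omega$. Since ${\rm E}[GF(G)]={\rm E}F'(G)$,
$$\sum_\omega\theta_\omega=1,\qquad\sum_\omega j\omega\theta_\omega=\kappa.\tag{8}$$
Set
$$\lambda'=\frac\lambda{(1-\alpha)^6},\qquad b=\frac{2(1-\alpha)}{\kappa\sqrt{K\lambda'}},\qquad\beta_c=bD(c).$$
Then $\beta_c\le\bar\beta:=bD_m\le CK^{-1/2}\ln K$.

Divide the visits into stages $s=0,1,\dots$. A stage is complete as soon as its sum $\frac12\sum\beta_c^2q_c$ reaches $1$. Keep a running total
$$Y=\frac1K\sum_{c\text{ visited}}D(c)q_c.$$
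We *halt* at the end of the first complete stage for which $Y\ge\lambda'$, and call this event $\mathcal H$. Otherwise all carriers are visited. From now on, sums and maxima over $c$ are restricted to visited carriers.

Each stage has $\sum\beta_c^2q_c\le3$, and so increases $Y$ by at most $3/(Kb^2D_0)\le C$. Hence $Y\le\lambda'+C$ always. A large codebook makes halting likely, as the next lemma shows.

**Lemma 4.** *We have*
$$(1-\mathbb P(\mathcal H))\ln|\mathcal C|\le K(\varrho\lambda'+2\alpha\lambda+C).$$

*Proof.* Add the negative logarithms of the conditional probabilities of the revealed symbols $I_cu_c$. This sum is nonnegative, and it equals $\ln|\mathcal C|$ outside $\mathcal H$. Its mean is at most
$${\rm E}\sum_c\big[H_2(p_c)+p_c\ln Q\big],$$
where $H_2$ is the binary entropy.

Let $v=p(1-p)$. For $p\le1/2$,
$$H_2(p)\le(v+p^2)\ln(e/p)\le v\ln(1/v)+3v,$$
and the final bound holds for all $p$ by symmetry. Also, $v\ln(1/v)\le vB+e^{-B}$ for every $B$. The mean is therefore at most
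$${\rm E}\sum_c\big[(B(c)+3)q_c+e^{-B(c)}+p_c\ln Q\big].$$
Now use (6), $Y\le\lambda'+C$, and ${\rm E}\sum_cq_c\le{\rm E}\sum_cp_c\le K$. ∎

### D. A Weight That Locates a Peak

It remains to show that the peak constraint makes halting unlikely. Put
$$\zeta_c(t)=\beta_c\,{\rm Re}\big(z_ce(ct)\big).$$
Let $\mu_0=1$, and for each complete stage $s$ let
$$\mu_{s+1}=\mu_s\,F\Big(\sum_{c\text{ in stage }s}\zeta_c\Big).$$
These weights are nonnegative. On $\mathcal H$, denote the last one by $\mu$.

If $c$ is visited in stage $s$, the ordering by grade gives $s\le\frac12b^2K\lambda'D(c)$. By (7),
$$\|\mu_s\|_\infty\le\|F\|_\infty^s\le e^{(1-\alpha)D(c)}.\tag{9}$$
In particular, there are at most $C\ln K$ stages. All the weights, including $\mu$, are bounded by $Ce^{D_m}\le CK^{(1-\alpha)/2}$.

For $c$ in stage $s$, define
$$\nu_c^\omega=\mu_s\prod_{c'}(1+j\omega\zeta_{c'}),\qquad\psi_c=\sum_\omega j\omega\theta_\omega(\nu_c^\omega-1),$$
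where $c'$ runs over the carriers of stage $s$ visited before $c$. Both functions are known before $c$ is visited. The next lemma expands $\mu$ in the increments $\zeta_c$ and bounds the corrections $\psi_c$.

**Lemma 5.** *On $\mathcal H$,*
$$\mu=1+\sum_c(\kappa+\psi_c)\zeta_c+r,\qquad\|r\|_2=o(1).\tag{10}$$
*There is an event $\mathcal G$ of probability $1-o(1)$ on which, with $\eta=CK^{-1/4}\ln^4K$,*
$$|\hat\mu_s(0)-1|\le\eta,\qquad|\hat\psi_c(d)|\le\eta\tag{11}$$
*for all $s$, all $c$ and all $|d|\le2M$. Moreover, for each $i$,*
$${\rm E}\Big[1_{\mathcal G}\sum_d\max_{c:\,D(c)\le D_i}|\hat\psi_c(d)|^2\Big]\le Ce^{(1-\alpha)D_i}.\tag{12}$$

*Proof.* See Appendix C.

The term $\kappa\sum_c\zeta_c$ in (10) is aligned with $f_x$. The corrections contribute
$$\mathcal E(c')=\sum_c\widehat{\psi_c\zeta_c}(c')$$
at frequency $c'$. A codebook could try to place its carriers where $\mathcal E$ is large, and so cancel the aligned term. This is impossible, essentially because the factor $e^{-D_i}$ in (4) outweighs the energy in (12).

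**Lemma 6.** *We have ${\rm E}\big[1_{\mathcal G}\sum_{c'\in\Lambda}|\mathcal E(c')|\big]\le C\sqrt K$.*

*Proof.* See Appendix D.

### E. The Tradeoff

We can now state the main result.

**Theorem 7.** *For every $a\ge1$ and $\delta>0$ there is $\lambda_0$ such that, whenever $h\le a\ell_*$ and $\lambda_0\le\lambda\le\ell$,*
$$(1-\delta)\frac\lambda\ell\le R(\lambda)\le(1+\delta)\frac\lambda{\ell_*}.$$
*In particular, if also $K/M+\varepsilon\ge K^{-1/2}$, then*
$$R(\lambda)=(1+o(1))\,\frac{\lambda}{\ln\frac1{K/M+\varepsilon}}.$$

*Proof.* The lower bound is Corollary 2. The upper bound is trivial for $\lambda>\ell_*$, so suppose $\lambda\le\ell_*$. We show that $\mathbb P(\mathcal H)=o(1)$ by estimating $\int\overline{f_x}\,\mu$ in two ways on $\mathcal H\cap\mathcal G$.

First, $\|\mu\|_2^2\le\|\mu\|_\infty\hat\mu(0)\le Ce^{D_m}$ and $\varepsilon\le e^{-D_m}$. By (1) and (11),
$$\Big|\int\overline{f_x}\,\mu\Big|\le\|f\|_\infty\hat\mu(0)+\sqrt{\varepsilon K}\,\|\mu\|_2\le(1+o(1))\sqrt{\lambda K}.\tag{13}$$

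Second, ${\rm Re}(\bar x_cz_c)\ge(1-\alpha)(1-p_c)$ for each visited $c\in\Lambda$. By (10) and Parseval's identity,
$${\rm Re}\int\overline{f_x}\,\mu\ge\frac{\kappa(1-\alpha)}2\sum_c\beta_cI_c(1-p_c)-\sum_{c'\in\Lambda}|\mathcal E(c')|-o(\sqrt K).$$
Since $I_c(1-p_c)=q_c+p_c(I_c-p_c)$, the first sum is $bKY$ plus a martingale of variance at most $\bar\beta^2K\le C\ln^2K$. On $\mathcal H$ we have $Y\ge\lambda'$.

Apply Chebyshev's inequality to this martingale, and Markov's inequality with Lemma 6 to the second sum. On $\mathcal H\cap\mathcal G$, outside an event of probability $o(1)$,
$${\rm Re}\int\overline{f_x}\,\mu\ge(1-\alpha)^2\sqrt{K\lambda'}-o(\sqrt{\lambda K})=\Big(\frac1{1-\alpha}-o(1)\Big)\sqrt{\lambda K}.$$
This contradicts (13), so $\mathbb P(\mathcal H)=o(1)$.

Lemma 4 and (5) now give
$$\ln|\mathcal C(\lambda)|\le\Big(\frac{1+2\alpha}{(1-\alpha)^6}+2\alpha+o(1)\Big)\frac{\lambda Kh}{\ell_*}.$$
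Divide by $\ln\binom MK\ge Kh$ and choose $\alpha$ small. Finally, $K/M+\varepsilon\ge K^{-1/2}$ means that $\ell_*=\ell$. ∎

For undistorted waveforms, the theorem has the following consequences.

**Corollary 8.** *Let $\varepsilon=0$.*

1. *If $K\ge M^{2/3}$ and $\lambda\le\ln(M/K)$, then $\ln|\mathcal C(\lambda)|=(1+o(1))\lambda K$.*
2. *Fix $\delta\in(0,1)$. If $K\ge M^{2/3}$ and $M/K$ is large enough, then every set has loss at most $(1+\delta)\ln(M/K)$. The fraction of sets with loss at most $(1-\delta)\ln(M/K)$ is at most $\binom MK^{-\delta/2}$.*
3. *For every $A$ there is $C_A$ such that $|\mathcal C(\lambda)|\le e^{C_A\lambda K}$ for all $\lambda\ge1$ and $M\le K^A$.*

*Proof.* If $K\ge M^{2/3}$, then $\ell_*=\ell=h$. The first two claims follow from Theorem 7 and Lemma 1. For the third, (2) holds with $a=\max\{1,2A\}$. Replace $\lambda$ by $\max\{\lambda,\lambda_0\}$. If this is at most $h$, use Theorem 7. Otherwise use $\ln\binom MK\le K(h+1)$. ∎

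Thus index modulation at loss $\lambda$ conveys at most about $1.44\lambda$ bits per transmitted carrier when $K\ge M^{2/3}$. A fixed amplifier back-off permits only a bounded number of such bits, even when the band grows polynomially in $K$.

## VI. Conclusion

We determined the tradeoff between frequency agility and transmit gain for peak-limited multi-carrier arrays. Without distortion, each nat of selection entropy per transmitted carrier costs one unit of loss. Phase coding attains this law, and no codebook or antenna allocation improves on it.

The results are asymptotic and concern pulses of duration $1/\Delta f$. They give no useful numerical bound for small arrays, and we do not claim an efficient algorithm for the phase codes. When $K/M+\varepsilon<K^{-1/2}$, the two bounds differ by the bounded factor $2\ell/\ln K$, and the exact constant in that range is not settled here.

## Appendix

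### A. Proof of Lemma 1

We prove the two bounds separately, each with a factor $1+O(\delta)$, which suffices. Let $\delta$ be small and $J=\lceil1/\delta\rceil$.

*1) No distortion.* Extend the notation $f_y$ to arbitrary $y\in\mathbb C^k$. Consider the $N=J^2M$ real functionals
$$\varphi_i(y)={\rm Re}\big(e(\vartheta)f_y(t)\big),$$
where $\vartheta$ and $t$ run over the multiples of $1/J$ and $1/(JM)$ in $[0,1)$, respectively. Bernstein's inequality $\|f_y'\|_\infty\le2\pi M\|f_y\|_\infty$ gives
$$\|f_y\|_\infty\le(1+O(\delta))\max_i\varphi_i(y).$$

Let $x$ have entries in the closed unit disk, and call a coordinate *free* if $|x_c|<1$. An increment $y$ is *admissible* if it is supported on the free coordinates and $|x_c+y_c|\le1$ for all $c$. Suppose $\|y\|_2^2\le W$ for all admissible $y$.

Given $\tau>0$, put $\gamma=(1-\delta)\tau/W$. Over admissible $y$ with $\max_i\varphi_i(y)\le\tau$, maximize
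$$U(y)=\|y\|_2^2-\frac{1-\delta}{\gamma^2}\ln\Big(\frac1N\sum_ie^{2\gamma\varphi_i(y)}\Big).$$
At a maximizer, $U(y)\ge U(0)=0$. Hence the number $N_0$ of indices with $\varphi_i(y)=\tau$ satisfies
$$N_0\le N\exp\Big(\frac{\gamma^2W}{1-\delta}-2\gamma\tau\Big)=Ne^{-(1-\delta)\tau^2/W}.$$

Suppose that $x+y$ has $n$ free coordinates. The directions supported on them and annihilated by these $N_0$ functionals form a real subspace of dimension at least $2n-N_0$. On this subspace the Hessian of $U$ is negative semidefinite.

The Hessian of the logarithm is at most $4\gamma^2$ times a convex combination of the forms $\varphi_i^2$. Each such form has trace $n$ on the free coordinates. Taking traces gives $2(2n-N_0)\le4(1-\delta)n$, and so
$$n\le\frac N{2\delta}e^{-(1-\delta)\tau^2/W}.$$

Start from $x=0$ and repeat this step, leaving at most $k\delta^{2p}$ free coordinates after round $p$. We may take $W_1=k$ and $W_p=4k\delta^{2p-2}$ for $p\ge2$, with
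$$\tau_p^2=\frac{W_p}{1-\delta}\ln\frac N{2\delta^{2p+1}k}.$$
The logarithm in round $p$ is at most $p$ times that in round $1$. Hence $\sum_p\tau_p\le(1+O(\delta))\tau_1$. After finitely many rounds no free coordinate remains, and the resulting phase code has the required peak.

*2) Clipping.* Take independent uniform phases. Since ${\rm E}e^{w\cos\phi}\le e^{w^2/4}$, a union bound over $J$ directions gives
$$\mathbb P(|f_x(t)|\ge y)\le Je^{-\chi y^2/k},\qquad\chi=\cos^2(\pi/J).$$
Let $f$ be $f_x$ clipped at modulus $\tau$. Integrating this tail bound gives
$${\rm E}\|f-f_x\|_2^2\le2Jk\,e^{-\chi\tau^2/k}.$$
The choice $\tau^2=k\ln(2J/\varepsilon)/\chi$ completes the proof. ∎

### B. Proof of Lemma 3

Put $g_0=K^{\alpha/4}$ and $n=\lceil g_0e^D\rceil\le2K^{1/2-\alpha/4}$. Start with $T=\emptyset$. As long as (4) fails on some set $\Gamma$ of $n$ integers, enlarge $T$ as follows.

The *degree* of $c\in\Lambda\setminus T$ is the number of $d\in\Gamma$ with $c-d\in\pm\Lambda$. Let $N(g)$ count the carriers of degree at least $g$. The degrees are at most $n$ and sum to at least $Kg_0$. Therefore
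$$\int_{g_0/2}^nN(g)\,dg\ge Kg_0/2.$$
Since $\ln(2n/g_0)\le3D$, some $g\in[g_0/2,n]$ satisfies $gN(g)\ge Kg_0/(6D)$.

Form $S$ from $\lceil2K/g\rceil\le3K/g$ independent uniform draws from $\pm\Lambda$. A carrier of degree at least $g$ lies in $S+\Gamma$ with probability at least $1-1/e$. Hence, for some choice of $S$, the number $v$ of elements of $\Lambda\setminus T$ in $S+\Gamma$ satisfies
$$v\ge\frac{Kg_0}{12Dg}.$$
Add this set $S+\Gamma$ to $T$. We have $|S|\le36Dv/g_0$ and $v\ge Ke^{-D}/(24D)$.

The values of $v$ sum to at most $K$. The procedure thus ends within $24De^D$ rounds, and the sets $S$ have total size at most $36DK/g_0$. It follows that $|T|\le72De^DK$.

The sets $S$ and $\Gamma$ determine $T$. They can be listed, with separators, using
$$O\big(DK/g_0+De^{2D}g_0\big)=O\big(K^{1-\alpha/4}\ln K\big)$$
symbols from an alphabet of size $O(M)$. There are at most $\exp(K^{1-\alpha/5})$ such lists. ∎

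### C. Proof of Lemma 5

*1) Proof of (10).* Within a stage, $\sum\zeta_c^2\le3$ pointwise. All partial products of the factors $1+j\omega\zeta_c$ are therefore bounded by $C$. Over a complete stage,
$$\sum\zeta_c^2=\frac12\sum\beta_c^2q_c+\frac12{\rm Re}\sum\beta_c^2z_c^2e(2ct).$$
The first term is within $\bar\beta^2$ of $1$. The frequencies in the second are distinct, so its $L^2$ norm is at most $C\bar\beta$. From
$$\ln(1+j\omega\zeta)=j\omega\zeta+\omega^2\zeta^2/2+O(|\omega\zeta|^3)$$
we conclude that
$$\Big\|F\Big(\sum\zeta_c\Big)-\sum_\omega\theta_\omega\prod(1+j\omega\zeta_c)\Big\|_2\le C\bar\beta.$$

Let $\nu_{\rm end}^\omega$ be the value of $\nu^\omega$ after the last visit of the stage. Multiplying by $\mu_s$ gives
$$\mu_{s+1}=\sum_\omega\theta_\omega\nu_{\rm end}^\omega+r_s,\qquad\|r_s\|_1\le C\bar\beta\|\mu_s\|_2,\quad\|r_s\|_2\le C\bar\beta\|\mu_s\|_\infty.\tag{14}$$
The visit to $c$ increases $\nu^\omega$ by $j\omega\zeta_c\nu_c^\omega$. By (8), the sum in (14) equals $\mu_s+\sum(\kappa+\psi_c)\zeta_c$, with $c$ running over the stage. Summing over stages proves (10), with $\|r\|_2\le CK^{-\alpha/2}\ln^2K$.

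*2) Proof of (11).* Condition on the past at the start of stage $s$, which need not turn out to be complete. During the stage, each Fourier coefficient of $\nu^\omega$ is a martingale. Doob's inequality and Parseval's identity give
$${\rm E}\sum_d\max|\hat\nu^\omega(d)|^2\le C\|\mu_s\|_2^2,\tag{15}$$
where the maximum runs over the stage, including its end. With conditional probability at least $1-C/\ln^2K$, the sum in (15) is at most $\|\mu_s\|_2^2\ln^2K$.

The increment of $\hat\nu^\omega(d)$ at $c$ is bounded by
$$y_c=C\bar\beta\big(|\hat\nu_c^\omega(d-c)|+|\hat\nu_c^\omega(d+c)|\big).$$
Each carrier is visited once. On the preceding event, therefore, $\sum y_c^2\le C\bar\beta^2\|\mu_s\|_2^2\ln^2K$ for every $d$.

Apply (3), with a union bound over $\omega$, over $|d|\le2M$ and over the at most $C\ln K$ stages. With probability at least $1-C/\ln K$,
$$|\hat\nu^\omega(d)-\hat\mu_s(d)|\le C\bar\beta\|\mu_s\|_2\ln^2K\tag{16}$$
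throughout every stage. Call this event $\mathcal G$.

If $\hat\mu_s(0)\le2$, then $\|\mu_s\|_2\le(2\|\mu_s\|_\infty)^{1/2}\le CK^{1/4}$. On $\mathcal G$, (14) and (16) then show that stage $s$ changes each coefficient with $|d|\le2M$ by at most $CK^{-1/4}\ln^3K$. Induction from $\mu_0=1$ maintains $\hat\mu_s(0)\le2$. It also keeps these coefficients of $\mu_s-1$ and $\nu_c^\omega-1$ below $CK^{-1/4}\ln^4K$, which proves (11).

*3) Proof of (12).* By (9), carriers of grade at most $D_i$ occur only in stages with $\|F\|_\infty^s\le e^{(1-\alpha)D_i}$. The condition $\hat\mu_s(0)\le2$ is decided at the start of stage $s$ and holds on $\mathcal G$. Under this condition, $\|\mu_s\|_2^2\le2\|F\|_\infty^s$. By (15), stage $s$ contributes at most $C\|F\|_\infty^s$ to the left side of (12). Since $\|F\|_\infty>1$, summing the geometric series proves the claim. ∎

### D. Proof of Lemma 6

*1) Quadratic variation.* Define
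$$V=\sum_{c,c'\in\Lambda}B(c')\beta_c^2\big(|\hat\psi_c(c'-c)|^2+|\hat\psi_c(c'+c)|^2\big),$$
where $c$ is visited and $c'$ is unrestricted. We claim that ${\rm E}[1_{\mathcal G}V]=o(1)$.

Terms with $D(c)=0$ vanish. Group the others by $D_i=\max\{D(c),D(c')\}$. In group $i$ we have $B(c')\beta_c^2\le CD_i^3/K$, and at least one of $c,c'$ lies outside $T_i$.

By (4), applied to $d$ and $-d$, an integer $d$ has at most $3Ke^{-D_i}$ representations as $c'\pm c$ in this group. There are at most $4K^{1/2-\alpha/4}$ exceptions, each with at most $2K$ representations. Use (11) for the exceptions and (12) for the other values. This gives
$${\rm E}[1_{\mathcal G}V]\le C\sum_iD_i^3\big(e^{-\alpha D_i}+K^{1/2-\alpha/4}\eta^2\big)=o(1),$$
because the $D_i$ grow geometrically, $D_0\to\infty$ and $D_m\le\ln K$.

*2) Exponential bound.* Fix $c'\in\mathcal M$ and $\iota\in\{\pm1,\pm j\}$, and put $\gamma=\sqrt K\,B(c')$. Then
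$${\rm Re}\big(\iota\gamma\,\mathcal E(c')\big)=\sum_c(I_c-p_c)w_c,$$
where
$$w_c=\frac{\gamma\beta_c}2{\rm Re}\Big(\iota\big[u_c\hat\psi_c(c'-c)+\bar u_c\hat\psi_c(c'+c)\big]\Big).$$
On $\mathcal G$ we have $|w_c|\le C\eta\ln^2K\le1/2$. Replace $w_c$ by zero whenever $|w_c|>1/2$, which changes nothing on $\mathcal G$.

Given the past and $u_c$, the number $w_c$ is fixed and $I_c$ is Bernoulli with parameter $p_c$. For $|w|\le1/2$ we have $e^{w-w^2}\le1+w$. Hence, for $I$ Bernoulli with parameter $p$,
$${\rm E}\,e^{(I-p)w-Iw^2}=e^{-pw}\big(1-p+pe^{w-w^2}\big)\le e^{-pw}(1+pw)\le1.$$
It follows that
$$Z_{c',\iota}=\exp\Big(\sum_c(I_c-p_c)w_c-\sum_cI_cw_c^2\Big)$$
has mean at most one. The quadratic term involves only carriers in $\Lambda$, so it is controlled by $V$.

Use $|z|\le\sqrt2\max_\iota{\rm Re}(\iota z)$, $\ln Z\le B+e^{-B}Z$ and $B(c')\ge1$. Dividing by $\gamma$ and summing over $c'\in\Lambda$ gives, on $\mathcal G$,
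$$\frac1{\sqrt2}\sum_{c'\in\Lambda}|\mathcal E(c')|\le\sqrt K+\frac1{\sqrt K}\sum_{c'\in\mathcal M}\sum_\iota e^{-B(c')}Z_{c',\iota}+\sqrt K\,V.$$
By (6), the middle term has mean at most $8\sqrt K$. Together with the bound on $V$, this proves the lemma. ∎

## References

[1] T. Huang, N. Shlezinger, X. Xu, D. Ma, Y. Liu, and Y. C. Eldar, "Multi-carrier agile phased array radar," arXiv:1906.06289, 2019.

[2] T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, "Analysis of frequency agile radar via compressed sensing," arXiv:1808.09124, 2018.

[3] T. Huang, N. Shlezinger, X. Xu, Y. Liu, and Y. C. Eldar, "MAJoRCom: A dual-function radar communication system using index modulation," *IEEE Trans. Signal Process.*, 2020.

[4] D. Ma *et al.*, "FRaC: FMCW-based joint radar-communications system via index modulation," arXiv:2106.14671, 2021.

[5] S. Boyd, "Multitone signals with low crest factor," *IEEE Trans. Circuits Syst.*, 1986.

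[6] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," *Bull. London Math. Soc.*, 1980.

[7] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

[8] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, 1989.

[9] A. Şahin, S. S. M. Hoque, and C.-Y. Chen, "Index modulation with circularly-shifted chirps for dual-function radar and communications," arXiv:2109.13865, 2021.

[10] M. Sharif and B. Hassibi, "Existence of codes with constant PMEPR and related design," *IEEE Trans. Signal Process.*, 2004.

[11] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," arXiv:1302.0084, 2013.

[12] H. Boche and B. Farrell, "On the peak-to-average power ratio reduction problem for orthogonal transmission schemes," arXiv:1208.5280, 2012.

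[13] L. Bazzi, "On the covering radius of small codes versus dual distance," arXiv:1707.06628, 2017.

[14] D. C. Cox, "Linear amplification with nonlinear components," *IEEE Trans. Commun.*, 1974.

[15] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[16] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," arXiv:2211.05509, 2022.

[17] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[18] R. Salem and A. Zygmund, "On lacunary trigonometric series," *Proc. Nat. Acad. Sci. USA*, 1947.

[19] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.
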